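\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{\mathcal{O}_{\Pr}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Sharp Rates for Multi-transport Distributional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax prediction risk in the multi-transport model of Chen, Li, Bai and Lin, where a response distribution is regressed on $p$ distributional predictors. Under a continuity condition with constant $\Lambda$, those authors proved that least squares converges at rate $n^{-1/3}$. We show that the same estimator, under the same condition, converges at rate $n^{-1/2}$, uniformly in $p$. More generally, its squared risk is at most a universal multiple of $\min\{1,\Lambda^2/n,\psi_{n,p}\}$, where $\psi_{n,p}=p^{1/3}n^{-2/3}$ for $p\le\sqrt n$ and $\psi_{n,p}=\{\log(ep/\sqrt n)/n\}^{1/2}$ otherwise. The predictors may be arbitrarily dependent, and the continuity condition may be dropped by taking $\Lambda=\infty$. A matching lower bound holds for all $n$, $p$ and $\Lambda$. When every distribution is seen through $m$ draws and $\log p\le\sqrt n$, the minimax squared risk has an additional term of order $\{m\min(m,\log en)\}^{-1/2}$, and is attained by correcting the bias of the least-squares criterion. These minimax results assume no smoothness of the transport maps.
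\end{abstract}

\section{Introduction}
Many studies record a whole probability distribution for each unit, such as the ages at death in a country or the readings of a sensor worn by a patient. \citet{petersen} survey the statistical analysis of such data. A basic task is to predict one distribution from others, with the error measured in the Wasserstein distance.

One approach works in tangent spaces of the Wasserstein space \citep{clm}. Another acts on the predictor by a monotone transport map. For this second approach with a single predictor, \citet{gp22} proved the rate $n^{-1/3}$, and \citet{gp23} gave a lower bound of that order using predictors that are point masses. Several predictors can be combined by composing transports \citep{zm}, by adding transformed Kantorovich potentials \citep{kz}, or by taking a weighted Fr\'echet mean of transported predictors \citep{clbl}. We study the last of these, the multi-transport model. The main theorem of \citet[Theorem~2]{clbl} states that, under a continuity condition, an $e_n$-approximate least-squares estimator has prediction error $\OP(e_n^{1/2}+n^{-1/3})$. We know of no sharper result for this model.

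That theorem leaves several questions open. The cube-root term comes from the entropy of monotone maps, but the design used by \citet{gp23} violates the continuity condition, so their lower bound does not apply. The effect of the number $p$ of predictors is not quantified. Finally, when the distributions are estimated with Wasserstein error $r_m$, the theorem is applied to Lipschitz maps only and gives an error of order $r_m^{1/2}$.

We answer these questions with three results.
\begin{enumerate}
\item \emph{Parametric rate.} Under the continuity condition the error is $\OP(e_n^{1/2}+n^{-1/2})$, however large $p$ is.
\item \emph{Optimality in every dimension.} We find the minimax risk up to universal constants for all $n$, $p$ and all values of the continuity constant, including $\infty$. Least squares attains it without tuning.
\item \emph{Sampled distributions.} We find the minimax risk when predictors and responses are all seen through $m$ draws. For Lipschitz maps and empirical measures we also reduce the plug-in error from $r_m^{1/2}$ to $r_m+m^{-1/2}$.
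\end{enumerate}

The proofs build on several earlier ideas. The parametric rate requires a comparison of the empirical and population norms that is free of dimension. We obtain it from the Gaussian smoothing argument behind PAC-Bayesian margin bounds \citep{lst,mcallester}, which \citet{oliveira} used for random quadratic forms. Our addition is to apply it at each scale to a different projection of the predicted quantile function. Without the continuity condition, the problem is related to additive isotonic and bounded-variation regression \citep{my,st,tz}. There, $p^{1/3}n^{-2/3}$ is the sum of $p$ univariate risks with variation $1/p$ each, and we show that this order persists under arbitrary dependence. The rate for $p>\sqrt n$ is that of convex aggregation \citep{tsy03,lecue}, and as in that literature we use Maurey's sampling argument.

For sampled distributions the closest work is that of \citet{bhp}. They show that a Wasserstein barycenter, which is the case of no predictors, has minimax error of order $n^{-1/2}+m^{-1/2}+(m\log 2n)^{-1/4}$. Analogous regimes occur for binomial mixtures \citep{tkv,vkvk}. Our lower bound in $m$ is essentially that of \citet{bhp}, adapted to the present model. The new point is that sampling the predictors, which enter through unknown nonsmooth maps, costs no more. Our correction estimates a polynomial approximation of $|x|$ without bias, a device due to \citet{lns} and \citet{cl}.

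Section~\ref{sec:pre} collects background, Section~\ref{sec:model} describes the model and the estimators, and Section~\ref{sec:theory} states the results. All proofs are in the Supplementary Material that follows.

\section{Preliminaries}\label{sec:pre}
\subsection{Optimal Transport and Fr\'echet Means}
We work on $[0,1]$; any compact interval reduces to this by scaling. A probability measure $\mu$ has distribution function $F_\mu$ and quantile function $Q_\mu=F_\mu^{-1}$, and $t<Q_\mu(u)$ if and only if $F_\mu(t)<u$. With $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ the norm and inner product of $L^2(0,1)$, the Wasserstein distance is $d_{\mathcal W}(\mu,\nu)=\norm{Q_\mu-Q_\nu}$. If $T$ is nondecreasing, the push-forward $T\#\mu$ has quantile function $T\circ Q_\mu$ almost everywhere. The Fr\'echet mean of measures $\mu_j$ with weights $\alpha_j$ has quantile function $\sum_j\alpha_jQ_{\mu_j}$.

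\subsection{Notation}
The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ involve universal constants only, which we do not optimize. We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. The probability simplex in $\mathbb R^{p+1}$ is $\Delta^p$, and $\mathcal T$ is the set of nondecreasing maps of $[0,1]$ that fix $0$ and $1$.

\section{Methodology}\label{sec:model}
Let $\bx=(\xi_1,\dots,\xi_p)$ and $\eta$ be random absolutely continuous distributions with joint law $P$, and let $\xi_0$ be a known absolutely continuous reference distribution. The model does not depend on the choice of $\xi_0$, so we take it to be uniform. Put
\[
\Theta=\{(\alpha_jT_j)_{j=0}^p:\bm\alpha\in\Delta^p,\ T_j\in\mathcal T\},\qquad
A_{\bx}f=\sum_{j=0}^pf_j\circ Q_{\xi_j}.
\]
The set $\Theta$ is convex, since it consists of the tuples of nondecreasing functions with $\theta_j(0)=0$ and $\sum_j\theta_j(1)=1$. The function $A_{\bx}\bt$ is the quantile function of the weighted Fr\'echet mean of the $T_j\#\xi_j$. The model of \citet{clbl} is
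\begin{equation}\label{eq:model}
Q_\eta=T_\varepsilon\circ A_{\bx}\bt^*,\qquad \bt^*\in\Theta,\qquad \E(T_\varepsilon\mid\bx)=\operatorname{id},
\end{equation}
where $T_\varepsilon$ is a random nondecreasing map of $[0,1]$. The residual $\varepsilon=Q_\eta-A_{\bx}\bt^*$ therefore satisfies $|\varepsilon|\le1$ and $\E(\varepsilon\mid\bx)=0$.

\subsection{Estimation}
Let $(\bx_i,\eta_i)$, $i\in[n]$, be independent copies of $(\bx,\eta)$, and write $A_i=A_{\bx_i}$. The least-squares criterion is $M_n(\bt)=n^{-1}\sum_i\norm{Q_{\eta_i}-A_i\bt}^2$. Like \citet{clbl}, we allow any estimator $\hat\bt\in\Theta$ with
\begin{equation}\label{eq:est}
M_n(\hat\bt)-\inf_\Theta M_n=\OP(e_n).
\end{equation}

\subsection{Estimation from Samples}\label{sec:samples}
Write $\xi_{i0}=\xi_0$ and $\xi_{i,p+1}=\eta_i$. Suppose that we observe only draws $X_{ijl}\sim\xi_{ij}$, $l\in[m]$, all independent given the distributions. The draws for $j=0$ are simulated. The \emph{plug-in criterion} $M_n^m$ is obtained from $M_n$ by replacing each $\xi_{ij}$, $j\ge1$, by the empirical measure $\xi_{ij}^m$.

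To reduce its bias we rewrite $M_n$. For $a=(j,t)$ in $\{0,\dots,p+1\}\times[0,1]$, let $F_i(a)=F_{\xi_{ij}}(t)$. Let $\nu_{\bt}$ be the signed measure that equals the Stieltjes measure $\mathrm d\theta_j$ on the $j$th copy of $[0,1]$ for $j\le p$, and minus Lebesgue measure on the last copy. It has total mass $0$ and total variation $2$.

\begin{proposition}\label{prop:energy}
For every $\bt\in\Theta$,
\begin{equation}\label{eq:energy}
M_n(\bt)=-\frac1{2n}\sum_{i=1}^n\iint|F_i(a)-F_i(b)|\,\mathrm d\nu_{\bt}(a)\,\mathrm d\nu_{\bt}(b).
\end{equation}
\end{proposition}

The unknown maps have now been separated from the data, and it remains to estimate an absolute value. If $m>n^2$, keep only $n^2$ draws from each distribution and replace $m$ by $n^2$. Set
\[
d=\Big\lfloor\sqrt{m\min\{m,\,1+(\log n)/100\}}\Big\rfloor,\qquad
R_d(x)=\frac2\pi+\frac4\pi\sum_{1\le k\le d/2}\frac{(-1)^{k+1}}{4k^2-1}\mathsf C_{2k}(x),
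\]
where $\mathsf C_r(\cos\phi)=\cos r\phi$. This is the truncated Chebyshev series of $|x|$, and summing the omitted coefficients gives $\big|R_d(x)-|x|\big|\le1/d$ on $[-1,1]$. For a polynomial $R(x)=\sum_kb_kx^k$ of degree at most $m$, define
\[
U_R(y)=\sum_kb_k\binom mk^{-1}\sigma_k(y),\qquad y\in\mathbb R^m,
\]
where $\sigma_k$ is the $k$th elementary symmetric polynomial. If the $y_l$ are i.i.d., then $\E U_R(y)=R(\E y_1)$. For $a=(j,t)$ and $b=(j',t')$ let
\[
\hat K_i(a,b)=U_{R_d}(y),\qquad y_l=\ind\{X_{ijl}\le t\}-\ind\{X_{ij'l}\le t'\}.
\]
The \emph{corrected criterion} $\tilde M_n$ is \eqref{eq:energy} with $\hat K_i(a,b)$ in place of $|F_i(a)-F_i(b)|$, and $\tilde\bt$ is a minimizer of $\tilde M_n$ over $\Theta$. The criterion depends only on the masses that each $\mathrm d\theta_j$ gives to the intervals between consecutive draws. It is thus a quadratic function, not necessarily convex, on a finite-dimensional simplex.

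\section{Statistical Analysis}\label{sec:theory}
Errors are measured in the predictive semi-norm $\norm f_P=(\E\norm{A_{\bx}f}^2)^{1/2}$, for which $\norm{\bt-\bt^*}_P^2$ is the excess prediction risk of $\bt$ \citep[Lemma~1]{clbl}. The next condition is Assumption~4 of that paper, required only almost surely.

\begin{assumption}[Continuity]\label{asm:cts}
Almost surely, $\norm{A_{\bx}f}\le\Lambda\norm f_P$ for all $f\in\Theta-\Theta$.
\end{assumption}

For $1\le\Lambda\le\infty$, let $\mathcal P(p,\Lambda)$ be the set of laws satisfying \eqref{eq:model} and Assumption~\ref{asm:cts}, which is void for $\Lambda=\infty$. Define
\[
\rho=\min\Big\{1,\frac{\Lambda^2}n,\psi_{n,p}\Big\},\qquad
\psi_{n,p}=\begin{cases}p^{1/3}n^{-2/3},&p\le\sqrt n,\\ \{\log(ep/\sqrt n)/n\}^{1/2},&p>\sqrt n.\end{cases}
\]
Note that $\rho\ge1/n$. For $h=\bt-\bt^*$ put $\norm h_n^2=n^{-1}\sum_i\norm{A_ih}^2$, $S_n(h)=n^{-1}\sum_i\langle\varepsilon_i,A_ih\rangle$ and
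\begin{equation}\label{eq:D}
D_n(h)=\norm h_n^2-4S_n(h)=2\{M_n(\bt)-M_n(\bt^*)\}-\norm h_n^2 .
\end{equation}
All our upper bounds rest on the following lemma.

\begin{lemma}[Empirical Quadratic Growth]\label{lem:growth}
For $P\in\mathcal P(p,\Lambda)$ there is a random variable $Z\ge0$ with $\E Z\lesssim\rho$ such that, almost surely,
\[
\norm h_P^2\le704\,D_n(h)_++Z\qquad\text{for all }h\in\Theta-\bt^*.
\]
\end{lemma}

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $n,p\ge1$, $\Lambda\in[1,\infty]$, $P\in\mathcal P(p,\Lambda)$ and every estimator $\hat\bt\in\Theta$,
\[
\E\norm{\hat\bt-\bt^*}_P^2\lesssim\E\Big\{M_n(\hat\bt)-\inf_\Theta M_n\Big\}+\rho .
\]
Under \eqref{eq:est}, $\norm{\hat\bt-\bt^*}_P=\OP(e_n^{1/2}+\rho^{1/2})$, where $p$, $\Lambda$ and $P$ may vary with $n$. In particular, under Assumption~\ref{asm:cts} with a fixed finite $\Lambda$,
\[
\norm{\hat\bt-\bt^*}_P=\OP(e_n^{1/2}+n^{-1/2}).
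\]
\end{theorem}

The theorem follows at once from Lemma~\ref{lem:growth}, because \eqref{eq:D} gives $D_n(\hat\bt-\bt^*)\le2\{M_n(\hat\bt)-\inf_\Theta M_n\}$. No estimator does better.

\begin{theorem}[Minimax Risk]\label{thm:lower}
For all $n,p\ge1$ and $\Lambda\in[1,\infty]$,
\[
\inf_{\hat\bt}\sup_{P\in\mathcal P(p,\Lambda)}\E\norm{\hat\bt-\bt^*}_P^2\asymp\rho ,
\]
where the infimum is over all, possibly randomized, estimators based on $(\bx_i,\eta_i)_{i\le n}$. The lower bound holds even if $T_\varepsilon$ is independent of $\bx$, the laws of both are known, and the true maps are continuous and strictly increasing.
\end{theorem}

\begin{remark}
For fixed $p$, the optimal error is of order $\min(\Lambda n^{-1/2},n^{-1/3})$. The cube-root rate therefore holds with no continuity condition, and it is sharp only when $\Lambda$ is at least of order $n^{1/6}$. When $\Lambda=\infty$, the optimal error grows like $p^{1/6}$ up to $p=\sqrt n$, and uniformly consistent prediction is possible exactly when $\log p=o(n)$.
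\end{remark}

We turn to the sampling scheme of Section~\ref{sec:samples}. Let $\kappa=\{m\min(m,\log en)\}^{-1/2}$.

\begin{theorem}[Sampled Distributions]\label{thm:sample}
Let $n,m,p\ge1$, $\log p\le\sqrt n$ and $\Lambda\in[1,\infty]$. With the infimum taken over all, possibly randomized, estimators based on the draws,
\[
\inf_{\hat\bt}\sup_{P\in\mathcal P(p,\Lambda)}\E\norm{\hat\bt-\bt^*}_P^2\asymp\rho+\kappa .
\]
The estimator $\tilde\bt$, which does not use $\Lambda$, attains this order.
\end{theorem}

The guarantee for the uncorrected criterion also improves.

\begin{proposition}[Plug-in Estimator]\label{prop:plug}
Let $P\in\mathcal P(p,\Lambda)$.
\begin{enumerate}
\item[(a)] If $\log p\le n$ and $\hat\bt$ minimizes $M_n^m$ over $\Theta$, then $\E\norm{\hat\bt-\bt^*}_P^2\lesssim\rho+m^{-1/2}$.
\item[(b)] Let $\Theta_B\subset\Theta$ consist of the parameters with $B$-Lipschitz maps, $B\ge1$, and let $r_m^2=\max_{1\le j\le p+1}\E d_{\mathcal W}^2(\xi_{1j}^m,\xi_{1j})$. If $\bt^*\in\Theta_B$ and $\hat\bt$ minimizes $M_n^m$ over $\Theta_B$, then
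\[
\E\norm{\hat\bt-\bt^*}_P^2\lesssim\rho+pB^2(r_m^2+m^{-1}).
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Fix $p$. By Theorem~\ref{thm:sample}, the number of draws needed to match full observation is of order $n^2/\log n$ for fixed finite $\Lambda$, and of order $n^{4/3}/\log n$ for $\Lambda=\infty$. If all densities are uniformly bounded away from zero, then $r_m=O(m^{-1/2})$. For Lipschitz maps and fixed finite $\Lambda$, Proposition~\ref{prop:plug}(b) then gives the error $\OP(n^{-1/2}+m^{-1/2})$, where \citet{clbl} obtain $\OP(n^{-1/3}+m^{-1/4})$.
\end{remark}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Auxiliary Results}
We use the following published results, where $N$ denotes a covering number.
\begin{enumerate}
\item[(R1)] \emph{Convex hulls} \citep[Theorem~2.6.9]{vw96}, a bound going back to Ball and Pajor. Let $\mu$ be a probability measure and $\mathcal F$ a class bounded in absolute value by a constant $F$. If $N(\epsilon F,\mathcal F,L^2(\mu))\le2\epsilon^{-2}$ for all $0<\epsilon<1$, then $\log N(\epsilon F,\overline{\operatorname{conv}}\,\mathcal F,L^2(\mu))\lesssim1/\epsilon$.
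\item[(R2)] \emph{Local maximal inequality} \citep[Theorem~2.1]{vw11}. Let $\sP_n$ be the empirical measure of $n$ independent draws from $\sP$, and let $\mathcal G$ be a countable class with $|g|\le1$ and $\sP g^2<v^2<1$. Put $Y=\sup_{\mathcal G}|(\sP_n-\sP)g|$ and $I(v)=\sup_\mu\int_0^v\{1+\log N(\epsilon,\mathcal G,L^2(\mu))\}^{1/2}\mathrm d\epsilon$, the supremum being over finitely supported probability measures. Then $\E Y\lesssim I(v)/\sqrt n+I(v)^2/(nv^2)$.
\item[(R3)] \emph{Talagrand's inequality} \citep{bousquet}. In the same setting, $Y\lesssim\E Y+v\sqrt{x/n}+x/n$ with probability at least $1-e^{-x}$.
\item[(R4)] \emph{The Dvoretzky--Kiefer--Wolfowitz inequality} \citep{massart}. The uniform distance $\Delta$ between a distribution function and its empirical version from $m$ draws satisfies $\Pr(\Delta>x)\le2e^{-2mx^2}$.
\item[(R5)] \emph{Assouad's lemma} \citep[Theorem~2.12]{tsy09}. Suppose that laws indexed by $\omega\in\{0,1\}^L$ are within total variation $1/2$ whenever their indices are at Hamming distance $d_H=1$. Then $\max_\omega\E_\omega d_H(\hat\omega,\omega)\ge L/4$ for every $\hat\omega$.
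\end{enumerate}
Since the $\xi_j$ have no atoms, dominated convergence shows that the suprema in Section~\ref{sec:growth} may be restricted to a countable set: rational weights, and piecewise linear maps with rational knots and values. We do so without further comment.

\section{Proof of Lemma~\ref{lem:growth}}\label{sec:growth}
Since $\norm h_P\le1$, we may take $Z=1$ if $\rho=1$. It suffices to prove
\begin{align}
\E\sup_{h\in\Theta-\bt^*}\{\norm h_P^2-704D_n(h)\}&\lesssim\Lambda^2/n&&\text{if }\Lambda<\infty,\label{eq:goal1}\\
\E\sup_{h\in\Theta-\bt^*}\{\norm h_P^2-2D_n(h)\}&\lesssim\psi_{n,p}&&\text{if }\psi_{n,p}\le1.\label{eq:goal2}
\end{align}
Both suprema are nonnegative, as $h=0$ shows, and the appropriate one serves as $Z$.

\subsection{The Parametric Bound}
Put $\delta=\Lambda^2/n$. By monotone convergence it is enough to prove \eqref{eq:goal1} with $h$ ranging over a finite set $\mathcal H\subset\Theta-\bt^*$ containing $0$, with a constant that does not depend on $\mathcal H$. Let $V$ be the span of $\mathcal H$ modulo the null vectors of $\norm\cdot_P$; it is a Euclidean space. Because $\Theta-\Theta$ is convex and symmetric, every element of the span is a multiple of an element of $\Theta-\Theta$. Hence $A_{\bx}:V\to L^2(0,1)$ is almost surely well defined, with operator norm at most $\Lambda$.

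\emph{Step 1: projection.} Fix $t\in(0,1]$ and $v>0$. Let $k=\lceil16/t^2\rceil\le17/t^2$, and let $\Pi$ be the orthogonal projection onto the functions that are constant on each of $k$ equal subintervals of $(0,1)$. The oscillations of a nondecreasing $g:(0,1)\to[0,1]$ over these subintervals sum to at most one, so $\norm{g-\Pi g}^2\le1/(4k)$. For $h\in\mathcal H$ the function $A_{\bx}h$ is a difference of two such functions. Therefore
\[
\norm{A_{\bx}h-\Pi A_{\bx}h}\le k^{-1/2}\le t/4.
\]
Let $G$ be an independent standard Gaussian vector in $V$, and let $\tau^2=vt^4/\Lambda^2$. The operator $\Pi A_{\bx}$ has rank at most $k$, so its squared Hilbert--Schmidt norm is at most $k\Lambda^2$. Thus $\E_G\norm{\Pi A_{\bx}G}^4\le3k^2\Lambda^4$, and Markov's inequality gives
\[
\Pr_G(\tau\norm{\Pi A_{\bx}G}>t/4)\le Cv^2=:\beta .
\]
Define $\ell(f,\bx)=\ind\{\norm{\Pi A_{\bx}f}\ge t/2\}$ for $f\in V$. The last two displays show that, for $h\in\mathcal H$,
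\begin{equation}\label{eq:sandwich}
\ind\{\norm{A_{\bx}h}\ge t\}-\beta\le\E_G\,\ell(h+\tau G,\bx)\le\ind\{\norm{A_{\bx}h}\ge t/4\}+\beta .
\end{equation}

\emph{Step 2: one scale.} Let $\ell(f)=\E\ell(f,\bx)$ and $\Phi(f)=n\ell(f)/2-\sum_i\ell(f,\bx_i)$. Since
$\E e^{-\ell(f,\bx)}=1-(1-e^{-1})\ell(f)\le e^{-\ell(f)/2}$,
the variable $W_t=\E_Ge^{\Phi(\tau G)}$ has $\E W_t\le1$. The Kullback--Leibler divergence of the law of $h+\tau G$ from that of $\tau G$ is $\norm h_P^2/(2\tau^2)$. A change of measure and Jensen's inequality give, for all $h$ simultaneously,
\[
\E_G\Phi(h+\tau G)\le\frac{\norm h_P^2}{2\tau^2}+\log W_t\le\frac{\norm h_P^2}{2\tau^2}+W_t .
\]
Combining this with \eqref{eq:sandwich}, we obtain for all $h\in\mathcal H$
\begin{equation}\label{eq:scale}
\Pr(\norm{A_{\bx}h}\ge t)\le\frac2n\sum_i\ind\{\norm{A_ih}\ge t/4\}+Cv^2+\frac{\delta\norm h_P^2}{vt^4}+\frac{2W_t}n .
\end{equation}

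\emph{Step 3: summing the scales.} Put $w=24^3$. Let $t$ run over the numbers $2^l\sqrt{w\delta}$, $l=0,1,\dots$, that are at most one, and take $v=v_t=(\delta/t^2)^{2/3}$. For $x\in[0,1]$,
\[
x^2\le w\delta+4\sum_tt^2\ind\{x\ge t\},\qquad\sum_tt^2\ind\{x\ge t/4\}\le22x^2 .
\]
Moreover $\sum_tt^2\le4/3$ and
\[
\frac1\delta\sum_tt^2v_t^2=\sum_t\frac\delta{v_tt^2}=\sum_t(\delta/t^2)^{1/3}\le3w^{-1/3}=\frac18 .
\]
Multiply \eqref{eq:scale} by $4t^2$ and sum. Since $\norm{A_{\bx}h}\le1$, the result is
\[
\norm h_P^2\le176\norm h_n^2+\frac12\norm h_P^2+C\delta+\frac8n\sum_tt^2W_t .
\]
Hence $\norm h_P^2\le352\norm h_n^2+Z'$ on $\mathcal H$, where $\E Z'\lesssim\delta+1/n\lesssim\delta$.

\emph{Step 4: the noise.} We have $S_n(h)=\langle s,h\rangle_P$, where $s=n^{-1}\sum_iA_i^*\varepsilon_i\in V$ and $A_i^*$ is the adjoint of $A_i$. The summands are independent and centered, with norm at most $\Lambda$, so $\E\norm s_P^2\le\delta$. By Step 3,
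\[
\norm h_P^2\le352D_n(h)+1408\norm s_P\norm h_P+Z'\le352D_n(h)+\tfrac12\norm h_P^2+C\norm s_P^2+Z'.
\]
This proves \eqref{eq:goal1}.

\subsection{The Bound without Continuity}
\emph{Step 1: reduction to scalar regression.} Let $U$ be uniform on $(0,1)$ and independent of $(\bx,\eta)$. Put $X=(Q_{\xi_j}(U))_{j=0}^p$ and $\zeta=\varepsilon(U)$, so that $\E(\zeta\mid X)=0$. Let $\sP$ be the law of $(X,\zeta)$, and let $\sP_n$ be the empirical measure obtained by attaching an independent $U_i$ to each observation. Define
\[
f_{\bt}(x)=\sum_j\theta_j(x_j)\in[0,1],\qquad g_{\bt}=(f_{\bt}-f_{\bt^*})^2-4\zeta(f_{\bt}-f_{\bt^*}).
\]
Then
\[
\sP g_{\bt}=\norm{\bt-\bt^*}_P^2\le1,\quad|g_{\bt}|\le5,\quad\sP g_{\bt}^2\le25\,\sP g_{\bt},\quad|g_{\bt}-g_{\bt'}|\le6|f_{\bt}-f_{\bt'}|.
\]
The mean of $\sP_ng_{\bt}$ over the $U_i$ is $D_n(\bt-\bt^*)$. By Jensen's inequality it suffices to bound $\E\sup_\Theta(\sP-2\sP_n)g_{\bt}$.

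\emph{Step 2: entropy.} For $J\subset\{0,\dots,p\}$ of size $s$, let $\Theta^J$ consist of the parameters whose weights vanish outside $J$. Let $\mathcal F$ be the class of indicators $\ind\{x_j>t\}$ and $\ind\{x_j\ge t\}$ with $j\in J$. Since $T(x)=\int_0^1\ind\{T(x)>y\}\mathrm dy$, each $f_{\bt}$ with $\bt\in\Theta^J$ lies in $\overline{\operatorname{conv}}\,\mathcal F$.

For fixed $j$ the sets are nested, so grouping them by their $\mu$-measure gives an $\epsilon$-cover of size at most $1+\epsilon^{-2}$. Thus $N(\epsilon,\mathcal F,L^2(\mu))\le2s/\epsilon^2$ for $\epsilon\le1$. The same bound holds for $1<\epsilon\le\sqrt s$, where one ball suffices. Now (R1) with $F=\sqrt s$ gives, for every $\mu$,
\[
\log N(\epsilon,\{f_{\bt}:\bt\in\Theta^J\},L^2(\mu))\lesssim\sqrt s/\epsilon .
\]

\emph{Step 3: a fixed support.} Put $a=s^{1/3}n^{-2/3}$. For $0<r\le2$, let $Y(r)$ be the supremum of $|(\sP_n-\sP)g_{\bt}|$ over $\bt\in\Theta^J$ with $\sP g_{\bt}\le r$, and zero if there is no such $\bt$. Apply (R2) to the functions $g_{\bt}/10$ with $v^2=r/3$. By Step 2, $I(v)\lesssim(sr)^{1/4}$, so
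\[
\E Y(r)\lesssim r\{(a/r)^{3/4}+(a/r)^{3/2}\}.
\]
Let $x\ge1$ and $r_k=2^kC_1(a+x/n)$ for $k\ge0$. If $C_1$ is a large universal constant and $r_k\le2$, then (R3) gives $Y(r_k)\le r_k/4$ with probability at least $1-e^{-2^kx}$. These events hold together with probability at least $1-2e^{-x}$.

Let $Z_J=\sup_{\Theta^J}(\sP-2\sP_n)g_{\bt}$, and suppose that the events hold and $r_0\le1$. If $r_{k-1}<\sP g_{\bt}\le r_k$ for some $k\ge1$, then $r_k\le2$ and $(\sP-2\sP_n)g_{\bt}\le2Y(r_k)-r_{k-1}\le0$. If $\sP g_{\bt}\le r_0$, the same quantity is at most $r_0/2$. When $r_0>1$ we have trivially $Z_J\le11\le11r_0$. In either case $\Pr\{Z_J>11C_1(a+x/n)\}\le2e^{-x}$. A union bound and integration give
\begin{equation}\label{eq:union}
\E\max_{|J|=s}Z_J\lesssim s^{1/3}n^{-2/3}+\frac1n\Big\{1+\log\binom{p+1}s\Big\}.
\end{equation}
The choice $s=p+1$ proves \eqref{eq:goal2} for $p\le\sqrt n$.

\emph{Step 4: many predictors.} Given $\bt=(\alpha_jT_j)_j$, draw $s$ independent indices from $\bm\alpha$, let $\bar\alpha_j$ be their relative frequencies, and put $\bar\bt=(\bar\alpha_jT_j)_j$. At every point, $f_{\bar\bt}$ has mean $f_{\bt}$ and variance at most $1/(4s)$. So the mean of $g_{\bar\bt}$ lies between $g_{\bt}$ and $g_{\bt}+1/(4s)$, and
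\begin{equation}\label{eq:maurey}
\sup_\Theta(\sP-2\sP_n)g_{\bt}\le\max_{|J|=s}Z_J+\frac1{2s}.
\end{equation}
Let $p>\sqrt n$ and $\psi_{n,p}\le1$, so that $L=\log(ep/\sqrt n)\in[1,n]$. Take $s=\lceil\sqrt{n/L}\rceil$, which is at most $\min(p+1,2\sqrt{n/L})$. Then $\log\binom{p+1}s\le s\log\{e(p+1)/s\}\lesssim sL$, and every term in \eqref{eq:union} and \eqref{eq:maurey} contributes at most $C\sqrt{L/n}$. This proves \eqref{eq:goal2}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
The upper bound is Theorem~\ref{thm:upper}, applied to an estimator that minimizes $M_n$ to within $1/n$. For the lower bound, let $k\ge1$ be an integer and $q\ge1$ a power of two with $kq\le\Lambda^2$. We show that the risk is $\gtrsim kq/n$ under either of the conditions
\[
\text{(A)}\quad q\le p,\ \ q^2k^3\le n;\qquad\qquad\text{(B)}\quad q2^k\le p,\ \ q^2k\le n .
\]

\emph{Step 1: the designs.} Let $H$ be a $q\times q$ matrix with entries $\pm1$ and $H^\top H=qI$, and put $\gamma=q\sqrt{k/n}/32$. Take disjoint closed intervals $I_{l,b}\subset(0,1)$ of positive length, for $l\in[k]$ and $b\in\{-1,0,1\}$, arranged from left to right in lexicographic order. Draw $(l,a)$ uniformly from $[k]\times[q]$. We define $\bx$ as a function of $(l,a)$, and a parameter $\bm\vartheta_\omega\in\Theta$ for each $\omega\in\{0,1\}^{q\times k}$. Predictors not mentioned are uniform on $[0,1]$, weights not mentioned are zero, and maps are completed by linear interpolation.

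Under (A), predictor $j\in[q]$ is uniform on $I_{l,H_{aj}}$ and has weight $1/q$. Its map equals $c_{l'}+\gamma\omega_{jl'}b$ on each $I_{l',b}$, where $c_{l'}=1/4+(2l'-1)/(4k)$. The map is nondecreasing because $\gamma\le1/(4k)$.

Under (B), index $q2^k$ of the predictors by $(j,z)\in[q]\times\{0,1\}^k$. Predictor $(j,z)$ is uniform on $I_{1,z_lH_{aj}}$, and its map equals $1/2+\gamma b$ on $I_{1,b}$. It has weight $1/q$ when $z$ is the $j$th row of $\omega$. Here $\gamma\le1/4$, and we put $c_l=1/2$.

In both cases the law of $\bx$ does not depend on $\omega$, and $A_{\bx}\bm\vartheta_\omega$ is the constant function
\[
\mu_\omega(l,a)=c_l+\frac\gamma q\sum_{j=1}^q\omega_{jl}H_{aj}\in[1/4,3/4].
\]
Every value of $\bx$ has probability at least $1/(kq)$. So $\norm{A_{\bx}f}^2\le kq\norm f_P^2$ on the whole support, and Assumption~\ref{asm:cts} holds.

\emph{Step 2: the laws.} Let $\bt^0$ have equal weights and identity maps, and put $\bt_\omega=(\bt^0+\bm\vartheta_\omega)/2$. Its maps are continuous and strictly increasing, and $A_{\bx}\bt_\omega$ is a strictly increasing affine function with values in $[1/8,7/8]$. By orthogonality of the columns of $H$,
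\begin{equation}\label{eq:cube}
\norm{\bt_\omega-\bt_{\omega'}}_P^2=\frac{\gamma^2}{4q^2k}d_H(\omega,\omega')=\frac{d_H(\omega,\omega')}{4096\,n}.
\end{equation}
Let $\zeta$ be independent of $(l,a)$, with density $\varphi(z)=16\cos^2(8\pi z)$ on $|z|\le1/16$. Let $T_\varepsilon(x)=x+\zeta$ on $[1/8,7/8]$, extended linearly so as to fix $0$ and $1$. Then $T_\varepsilon\in\mathcal T$ and $\E T_\varepsilon=\operatorname{id}$. The response in \eqref{eq:model} is uniform on an interval, so each $\bt_\omega$ defines a law in $\mathcal P(p,\Lambda)$.

An observation is a function, not depending on $\omega$, of $(l,a,\mu_\omega(l,a)/2+\zeta)$. We have
\[
\int\{\varphi^{1/2}(z+y)-\varphi^{1/2}(z)\}^2\mathrm dz\le y^2\int\{(\varphi^{1/2})'\}^2=64\pi^2y^2 .
\]
By \eqref{eq:cube}, for neighboring $\omega,\omega'$ the squared Hellinger distance between the laws of the $n$ observations is at most $64\pi^2/4096<1/4$. Their total variation distance is thus at most $1/2$. Given $\hat\bt$, let $\bt_{\hat\omega}$ be a nearest vertex in $\norm\cdot_P$, so that $\norm{\bt_{\hat\omega}-\bt_\omega}_P\le2\norm{\hat\bt-\bt_\omega}_P$. Now (R5) and \eqref{eq:cube} show that the risk is $\gtrsim kq/n$.

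\emph{Step 3: choice of $k$ and $q$.} If $p\le2\sqrt n$, let $q$ be the largest power of two not exceeding $\min(p,\sqrt n,\Lambda^2)$, and let $k=\lfloor\min\{(n/q^2)^{1/3},\Lambda^2/q\}\rfloor\ge1$. Then (A) holds. If $q>\Lambda^2/2$, then $kq\gtrsim\Lambda^2$. Otherwise $q\ge p/4$, and $kq\gtrsim\min\{(np)^{1/3},\Lambda^2\}$. In both cases $kq\gtrsim n\rho$.

If $p>2\sqrt n$, let $k=\lfloor\min\{\log_2(p/\sqrt n),n,\Lambda^2\}\rfloor\ge1$, and let $q$ be the largest power of two not exceeding $\min(\sqrt{n/k},\Lambda^2/k)$. Then (B) holds. Since $\sqrt n\,\Lambda\ge\min(n,\Lambda^2)$,
\[
kq\ge\tfrac12\min(\sqrt{nk},\Lambda^2)\gtrsim\min(n\psi_{n,p},n,\Lambda^2)=n\rho .
\]
This completes the proof. \qed

\section{Proofs for Sampled Distributions}
Let $\Delta_{ij}$ be the uniform distance between $F_{\xi_{ij}}$ and the empirical distribution function of $(X_{ijl})_{l\le m}$. By (R4), $\E e^{m\Delta_{ij}^2}\le3$. Jensen's inequality and independence over $i$ give $\exp(m\E\max_j\sum_i\Delta_{ij}^2)\le(p+2)3^n$. Hence, for $\log p\le n$,
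\begin{equation}\label{eq:ks}
\E\max_j\frac1n\sum_i\Delta_{ij}^2\lesssim\frac1m .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:energy}}
The measure $\mathrm d\theta_j$ gives the set $\{t:F_{\xi_{ij}}(t)<u\}=[0,Q_{\xi_{ij}}(u))$ mass $\theta_j(Q_{\xi_{ij}}(u))$, unless $Q_{\xi_{ij}}(u)$ is a discontinuity of $\theta_j$. The exceptional $u$ form a null set because $\xi_{ij}$ has no atoms. Treating $\eta_i$ in the same way, we get
\[
(A_i\bt-Q_{\eta_i})(u)=\int\ind\{F_i(a)<u\}\,\mathrm d\nu_{\bt}(a)\qquad\text{for almost every }u.
\]
Square and integrate, using $\int_0^1\ind\{x<u\}\ind\{y<u\}\mathrm du=1-(x+y)/2-|x-y|/2$. Only the last term survives, since $\nu_{\bt}$ has total mass zero. \qed

\subsection{Upper Bound in Theorem~\ref{thm:sample}}
The following estimate is related to the bounds of \citet[Lemma~4.4]{vkvk} on the Bernstein coefficients of Chebyshev polynomials.

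\begin{lemma}\label{lem:poly}
Let $1\le d\le m$, and let $y\in[-1,1]^m$ have average $x$. Then
$\big|U_{R_d}(y)-|x|\big|\lesssim d^{-1}e^{21d^2/m}$.
\end{lemma}
\begin{proof}
The function $U_R$ is the only symmetric polynomial that is affine in each variable and equals $R$ on the diagonal. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
U_R(y)=\sum_{k=0}^m\frac{R^{(k)}(x)}{k!}\binom mk^{-1}\sigma_k(y_1-x,\dots,y_m-x)
\end{equation}
for every real $x$. When $x$ is the average, the term $k=1$ vanishes. If $|x|=1$, all $y_l$ equal $x$ and $U_{R_d}(y)=R_d(x)$. So assume $v^2=1-x^2>0$, with $v>0$.

For $w\in\mathbb C$ write $x+w=\cos(a+\mathrm ib)$ with $a,b$ real. Using $|z|\le(|z|^2+c^2)/(2c)$ with $c=1\mp x$, we find
\[
2+b^2\le2\cosh b=|1-x-w|+|1+x+w|\le2+|w|^2/v^2 .
\]
Hence $|\mathsf C_r(x+w)|\le e^{r|b|}\le e^{r|w|/v}$. Cauchy's estimate on $|w|=kv/r$ gives $|\mathsf C_r^{(k)}(x)|/k!\le\{er/(kv)\}^k$.

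Next, $\sum_l(y_l-x)=0$ and $\sum_l(y_l-x)^2\le mv^2$. Since $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$, it follows that $\prod_l|1+w(y_l-x)|\le e^{mv^2|w|^2/2}$. Cauchy's estimate on $|w|^2=k/(mv^2)$ gives $|\sigma_k(y_1-x,\dots,y_m-x)|\le(emv^2/k)^{k/2}$.

Insert both bounds and $\binom mk\ge(m/k)^k$ in \eqref{eq:taylor}. For $1\le r\le d$ and $\lambda=e^3r^2/m$, the Cauchy--Schwarz inequality yields
\[
|U_{\mathsf C_r}(y)-\mathsf C_r(x)|\le\sum_{k\ge2}(\lambda/k)^{k/2}\le\lambda\sum_{k\ge0}2^{-k/2}\frac{(2\lambda)^{k/2}}{\sqrt{k!}}\le\sqrt2\,\lambda e^\lambda .
\]
The coefficient of $\mathsf C_r$ in $R_d$ is at most $C/r^2$ in absolute value. So
\[
|U_{R_d}(y)-R_d(x)|\lesssim\frac dm\,e^{e^3d^2/m}\lesssim\frac1d\,e^{21d^2/m},
\]
because $e^3<21$. Finally, $\big|R_d(x)-|x|\big|\le1/d$.
\end{proof}

We may assume $m\le n^2$, since at $m=n^2$ we already have $\kappa\le1/n\le\rho$. The choice of $d$ gives $1\le d\le m$, $1/d\asymp\kappa$ and $e^{21d^2/m}\lesssim n^{0.21}$. The processes $W_i(a,b)=\hat K_i(a,b)-|F_i(a)-F_i(b)|$ are i.i.d. Unbiasedness of $U_{R_d}$ and Lemma~\ref{lem:poly} give, for $a=(j,t)$ and $b=(j',t')$,
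\[
|\E W_i(a,b)|\le1/d,\qquad|W_i(a,b)|\le Cn^{0.21}/d+\Delta_{ij}+\Delta_{ij'} .
\]
As $m^{-1/2}\lesssim n^{0.21}/d$, inequality \eqref{eq:ks} yields
\begin{equation}\label{eq:radius}
\E\sup_{a,b}\Big\{\frac1n\sum_iW_i(a,b)^2\Big\}^{1/2}\lesssim\frac{n^{0.21}}d .
\end{equation}
By symmetrization with independent random signs $s_i$,
\[
\E\sup_{a,b}\Big|\frac1n\sum_iW_i(a,b)\Big|\le\frac1d+2\,\E\sup_{a,b}\Big|\frac1n\sum_is_iW_i(a,b)\Big| .
\]
Condition on everything except the signs. Cut the $j$th copy of $[0,1]$ into left-closed intervals at the $nm$ draws $X_{ijl}$ and at $nm$ further points, so that the continuous function $\sum_iF_{\xi_{ij}}$ varies by at most $1/m$ on each piece. Moving $a$ and $b$ to the left endpoints of their pieces leaves each $\hat K_i$ unchanged, and changes the signed average by at most $2/(nm)$. There are at most $\{(p+2)(2nm+1)\}^2$ pairs of endpoints, and the logarithm of this number is $\lesssim\sqrt n$. The maximal inequality for sub-Gaussian variables and \eqref{eq:radius} now give
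\[
\E\sup_{a,b}\Big|\frac1n\sum_iW_i(a,b)\Big|\lesssim\frac1d+\frac1{nm}+n^{-1/4}\,\frac{n^{0.21}}d\lesssim\kappa .
\]
By Proposition~\ref{prop:energy}, $\sup_\Theta|\tilde M_n-M_n|$ is at most twice this supremum. Also $M_n(\tilde\bt)-\inf_\Theta M_n\le2\sup_\Theta|\tilde M_n-M_n|$. Lemma~\ref{lem:growth} and \eqref{eq:D} give $\E\norm{\tilde\bt-\bt^*}_P^2\lesssim\rho+\kappa$. \qed

\subsection{Lower Bound in Theorem~\ref{thm:sample}}
The draws can be simulated from the distributions, so Theorem~\ref{thm:lower} gives the lower bound $\rho$. For the term $\kappa$ we match moments, as do \citet{vkvk} and \citet{bhp}.

\emph{Step 1: two mixing laws.} Let $K=\min\{m,\lceil\log en\rceil\}$ and $L=2K+2$. Let $w(\phi)=\sum_{|r|\le K}\{1-|r|/(K+1)\}e^{\mathrm ir\phi}\ge0$ be the Fej\'er kernel. For $b\in\{0,1\}$ define
\[
\pi_b=\frac1L\sum_{l=0}^{L-1}w(\phi_{lb})\,\delta_{\sin\phi_{lb}},\qquad\phi_{lb}=\frac{(2l+b)\pi}L .
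\]
Averaging over $L$ equally spaced points integrates trigonometric polynomials of degree less than $L$ exactly. So $\pi_0$ and $\pi_1$ are probability measures on $[-1,1]$ with the same first $K$ moments. We have $\pi_0(\{0\})\ge w(0)/L=1/2$, while $\pi_1$ is supported on $|x|\ge\sin(\pi/L)\ge1/(K+1)$. The function $G=F_{\pi_0}-F_{\pi_1}$ thus satisfies $G(x)-G(-x)\ge1/2$ for $0<x<1/(K+1)$, whence $\int G^2\ge1/\{8(K+1)\}$.

\emph{Step 2: two models.} Let every predictor be uniform on $[0,1]$, so that Assumption~\ref{asm:cts} holds with $\Lambda=1$. Let $\mu_0=(1-\epsilon)\mathrm U[0,\epsilon]+\epsilon\mathrm U[0,1]$, and let $\mu_1$ be its reflection about $1/2$. Under hypothesis $b$, draw $x\sim\pi_b$ and set
\[
\eta=z\mu_0+(1-z)\mu_1,\qquad z=(1+\gamma x)/2,\qquad\gamma=\{K/(e^3m)\}^{1/2}.
\]
Both $Q_\eta$ and $g_b=\E_bQ_\eta$ extend to increasing homeomorphisms of $[0,1]$. Model \eqref{eq:model} holds with $\alpha_0^*=1$, $T_0^*=g_b$ and $T_\varepsilon=Q_\eta\circ g_b^{-1}$. As $\epsilon\to0$, $Q_\eta(u)\to\ind\{u>z\}$ for $u\ne z$, so $\norm{g_0-g_1}^2\to(\gamma/2)\int G^2$. For small $\epsilon$, the squared predictive distance between the two parameters is therefore $\gtrsim(mK)^{-1/2}\asymp\kappa$.

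\emph{Step 3: indistinguishability.} The draws from $\eta$ can be generated from labels $y\in\{\pm1\}^m$ that record which mixture component is used. Under hypothesis $b$, the density of $y$ with respect to the uniform law is
\[
\int\prod_l(1+\gamma xy_l)\,\mathrm d\pi_b(x)=\sum_{S\subset[m]}\gamma^{|S|}\Big(\int x^{|S|}\mathrm d\pi_b\Big)\prod_{l\in S}y_l .
\]
If $K=m$ the two densities coincide. Otherwise, by Parseval's identity, their squared $L^2$ distance is at most
\[
4\sum_{k>K}\binom mk\gamma^{2k}\le4\sum_{k>K}(em\gamma^2/k)^k\le4\sum_{k>K}e^{-2k}\le e^{-2K}\le n^{-2}.
\]
The laws of all the draws are then within total variation $1/2$. Choosing the nearer of the two parameters and applying (R5) in dimension one shows that the risk is $\gtrsim\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:plug}}
(a) For $T\in\mathcal T$, each set $\{T\le y\}$ is an initial interval of $[0,1]$. The $L^1$ distance between two quantile functions equals that between the distribution functions, so
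\[
\norm{T\circ Q_{\xi_{ij}^m}-T\circ Q_{\xi_{ij}}}_{L^1}=\int_0^1\big|\xi_{ij}^m\{T\le y\}-\xi_{ij}\{T\le y\}\big|\,\mathrm dy\le\Delta_{ij}.
\]
All residuals are bounded by one. Hence $\sup_\Theta|M_n^m-M_n|\le4\max_jn^{-1}\sum_i\Delta_{ij}$, which has mean $\lesssim m^{-1/2}$ by \eqref{eq:ks}. Apply Lemma~\ref{lem:growth} and \eqref{eq:D}.

(b) Let $A_i^m$ be $A_i$ computed from the empirical measures, and put $h=\hat\bt-\bt^*$. The $i$th plug-in residual at $\bt$ is $\varepsilon_i-A_i(\bt-\bt^*)+b_i(\bt)$, where $b_i(\bt)=Q_{\eta_i^m}-Q_{\eta_i}-(A_i^m-A_i)\bt$. On $\Theta_B$,
\[
\frac1n\sum_i\norm{b_i(\bt)}^2\le R^2:=\frac{4B^2}n\sum_{j=1}^{p+1}\sum_id_{\mathcal W}^2(\xi_{ij}^m,\xi_{ij}),\qquad\E R^2\lesssim pB^2r_m^2 .
\]
Expanding $M_n^m(\hat\bt)\le M_n^m(\bt^*)$ gives
\[
\norm h_n^2-2S_n(h)\le2R\norm h_n+R^2+2Y,\qquad Y=\frac1n\sum_i\langle\varepsilon_i,(A_i^m-A_i)h\rangle .
\]
Since $2R\norm h_n\le\norm h_n^2/2+2R^2$, we get $D_n(h)\le6R^2+4Y$. For any $\mu$ we have $h_j(Q_\mu(u))=\int_0^1h_j'(t)\ind\{F_\mu(t)<u\}\mathrm dt$. Therefore
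\[
Y=\sum_{j=1}^p\langle h_j',Y_j\rangle,\qquad Y_j(t)=\frac1n\sum_i\int_{F_{\xi_{ij}^m}(t)}^{F_{\xi_{ij}}(t)}\varepsilon_i(u)\,\mathrm du .
\]
Given $\bx_i$, the draws from the predictors are independent of $\varepsilon_i$. The integrals defining $Y_j(t)$ are thus centered. They are also independent over $i$ and have second moment at most $1/(4m)$, so $\E\norm{Y_j}^2\le1/(4nm)$. As $|h_j'|\le B(\hat\alpha_j+\alpha_j^*)$,
\[
\E|Y|\le2B\,\E\max_j\norm{Y_j}\le B\sqrt{p/(nm)}\le1/n+pB^2/m .
\]
Lemma~\ref{lem:growth} completes the proof. \qed

\end{document}
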